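# The Regularization Cost of Exactly Unlearning a Sampled Gibbs Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, exact unlearning for Gibbs algorithms is studied when only the dataset to be unlearned and one model drawn from the trained measure are available. If $n_2$ out of $n_0$ data points are retained, it is known that the Gibbs *measure* can be unlearned exactly, with its regularization factor multiplied by $n_0/n_2$. It is shown that no operation on a sampled *model* achieves this for all dataset sizes, unless the algorithm ignores its data. Exact unlearning can nonetheless be recovered by regularizing more, and the cost obeys a dichotomy. For any identifiable nonnegative loss and any reference probability measure, as the regularization factor vanishes, the smallest admissible multiplier tends to $(n_0/n_2)^2$ if the loss differences are Gaussian under the Gibbs measures, and to infinity otherwise. No smoothness or convexity is assumed. For bounded losses, least squares, and logistic regression, no amount of regularization suffices. For the logarithmic loss with a Dirichlet reference measure, a finite amount does, and it is determined exactly.

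## I. Introduction

Exact unlearning requires the outcome of a deletion to have the same distribution as the outcome of training on the retained data [1], [2]. For Gibbs algorithms, Bermudez, Perlaza, and Esnaola [3] achieve this by maximizing a regularized empirical risk on the dataset to be unlearned. Their method turns the Gibbs measure trained on $n_0$ points with regularization factor $\lambda_0$ into the one trained on the $n_2$ retained points with factor $\lambda_2=(n_0/n_2)\lambda_0$. Extensions and related identities appear in [4], [5]. All these operations take a probability measure as input, whereas a run of a Gibbs algorithm returns one model.

The definition of exact unlearning in [3] accepts *any* factor $\lambda_2>0$, although only one value is used there. This raises the question studied here: **for which $\lambda_2$ can a sampled model be unlearned exactly?**

The closest works on models keep the retraining target fixed. Fu, He, and Tao [6] shift posterior samples and obtain approximate guarantees. Radić, Singhal, and Sanyal [7] prove lower bounds for unlearning without the retained data, using datasets whose trained models are close and whose retrained models are far apart. Tempering is used in [8] for approximate unlearning of generative models, where it acts on the distribution itself. In contrast, the conditions below are necessary and sufficient, and they range over the target, the loss, and the reference measure.

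The question is a comparison of experiments in the sense of Blackwell [9]. For exponential families, such comparisons are known to reduce to convolution identities [10], [11], which also underlie data thinning [12]. Lemma 3 adapts that idea to arbitrary losses. The passage from zero-free entire functions to Gaussian laws is classical as well [13]. The new step is to show that unlearning supplies both hypotheses of that passage. The freedom in the deleted data removes the complex zeros of the partition function, and a bounded ratio $\lambda_2/\lambda_0$ forces this function to be entire and of finite order.

Section II sets the notation, and Section III collects properties of Gibbs algorithms. Section IV states and proves the results. Section V discusses their scope.

## II. Supervised Machine Learning

Let $\mathcal M\subseteq\mathbb R^d$ be a Borel set of models and let $\mathcal Z=\mathcal X\times\mathcal Y$ be the set of data points. The loss $\ell:\mathcal Z\times\mathcal M\to[0,\infty)$ is Borel measurable in the model. The reference measure $Q$ is a probability measure on $\mathcal M$.

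Let $\mathcal T$ be the set of finitely supported probability measures on $\mathcal Z$, and let $\mathcal T_n\subseteq\mathcal T$ be the set of empirical measures of datasets of size $n$. The empirical risk with respect to $\mu\in\mathcal T$ is
$$\mathsf L_\mu(\theta)\triangleq\sum_z\mu(z)\,\ell(z,\theta).$$

**Definition 1 (Contrast).** A *contrast* is a finite sum $V=\sum_z c(z)\ell(z,\cdot)$ with $\sum_z c(z)=0$. The loss is *identifiable* if each $\ell(z,\cdot)$ is $Q$-almost surely a measurable function of countably many contrasts.

Identifiability holds, for instance, when countably many contrasts separate the models. It is assumed only where stated. Throughout, **some contrast is assumed not to be $Q$-almost surely constant**. Otherwise, the algorithm below does not depend on the data.

## III. Gibbs Algorithms

**Definition 2 (Gibbs algorithm).** Given $\lambda>0$ and $\mu\in\mathcal T$, the Gibbs measure $P_{\lambda,\mu}$ is defined by
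$$\frac{\mathrm dP_{\lambda,\mu}}{\mathrm dQ}(\theta)=\frac{\exp(-\mathsf L_\mu(\theta)/\lambda)}{\int\exp(-\mathsf L_\mu/\lambda)\,\mathrm dQ}.$$
The Gibbs algorithm draws a model from $P_{\lambda,\mu}$, where $\mu$ is the empirical measure of its training dataset.

All these measures are equivalent to $Q$. Most proofs restrict them to a *segment* between two measures $\mu_-,\mu_+\in\mathcal T$:
$$\mu_x\triangleq\tfrac{1+x}2\mu_++\tfrac{1-x}2\mu_-,\qquad \mathsf L_{\mu_x}=A+xV,\qquad x\in[-1,1].$$
The *direction* $V$ is a contrast, and $|V|\le A$. If $\mu_0$ is uniform on a finite set $F$, every contrast involving only points of $F$ is a multiple of the direction of a segment with midpoint $\mu_0$. Indeed, it suffices to take $\mu_\pm=\mu_0\pm\epsilon c$ with $\epsilon$ small.

Given a segment, define for all real $x$
$$Z_\lambda(x)\triangleq\int e^{-(A+xV)/\lambda}\,\mathrm dQ\in(0,\infty],\qquad \Phi_\lambda(x)\triangleq\lambda\log Z_\lambda(x).$$

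**Lemma 1.** As $\lambda$ decreases to zero, $\Phi_\lambda(x)$ increases to $\Phi(x)\triangleq\operatorname{ess\,sup}_Q(-A-xV)$. The function $\Phi:\mathbb R\to(-\infty,\infty]$ is convex, and it is finite on $[-1,1]$.

*Proof.* The number $\Phi_\lambda(x)$ is the logarithm of the $L^{1/\lambda}(Q)$ norm of $e^{-A-xV}$. On a probability space, these norms increase to the essential supremum. Convexity is immediate, and $\Phi\le0$ on $[-1,1]$. ∎

**Definition 3 (Gaussian algorithm).** A factor $\lambda$ is *Gaussian* if every contrast has a Gaussian law, possibly degenerate, under $P_{\lambda,\mu}$ for every $\mu\in\mathcal T$. The algorithm is *Gaussian* if every $\lambda>0$ is Gaussian.

This property concerns the contrasts, not the law of the model. Since the contrasts form a vector space, it makes them jointly Gaussian.

**Lemma 2.**

(a) A factor $\lambda$ is Gaussian if, for every segment, $V$ is Gaussian under $P_{\lambda,\mu_0}$.

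(b) For Gaussian $\lambda$, the number $\kappa_\lambda(V)\triangleq\operatorname{Var}_{P_{\lambda,\mu}}(V)/\lambda$ does not depend on $\mu$. It is nonincreasing in $\lambda$ on the set of Gaussian factors.

(c) If all factors in a nonempty open interval are Gaussian, the algorithm is Gaussian.

(d) If the loss is identifiable and two distinct factors are Gaussian, the algorithm is Gaussian.

*Proof.* Changing $\mu$ tilts $P_{\lambda,\mu}$ exponentially by a contrast. Tilting a jointly Gaussian family by one of its members changes only the means.

(a) Given $\mu$ and a contrast, let $F$ be a finite set containing all data points involved, and let $\mu_0$ be uniform on $F$. The contrasts on $F$ are jointly Gaussian under $P_{\lambda,\mu_0}$, hence under $P_{\lambda,\mu}$.

(b) Independence of $\mu$ follows from the tilting remark. On a segment with direction $V$,
$$\Phi_\lambda(x)=\tfrac12\kappa_\lambda(V)x^2+(\text{an affine function of }x).\tag{1}$$
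Monotonicity follows from Lemma 1 by letting $|x|\to\infty$.

(c) Fix a segment. Since $|V|\le A$, the integrals $\int V^ke^{-\beta A}\,\mathrm dQ$ are real analytic in $\beta>0$. So are the cumulants of $V$ under $P_{1/\beta,\mu_0}$. Those of order at least three vanish on an interval, hence everywhere. Gaussian laws are determined by their moments, so (a) applies.

(d) Let $\lambda\ne\lambda'$ be Gaussian. Fix $\mu$, and put $P=P_{\lambda,\mu}$ and $f=\mathrm dP_{\lambda',\mu}/\mathrm dP$. By identifiability, $f$ is a function of contrasts $V_1,V_2,\dots$, where $V_1$ can be any prescribed contrast. The martingale $f_k=\mathbb E_P[f\mid V_1,\dots,V_k]$ converges to $f$ in $L^1(P)$. For $s\in(0,1)$, the bound $|f_k^s-f^s|\le|f_k-f|^s$ gives $f_k^s\to f^s$ in $L^1(P)$.

Under the normalization of $f_k^sP$, the density of $(V_1,\dots,V_k)$ is proportional to a weighted geometric mean of two Gaussian densities on their common affine support. It is therefore Gaussian. In the limit, $V_1$ is Gaussian under the normalization of $f^sP$. This measure is $P_{\lambda'',\mu}$, with $1/\lambda''=(1-s)/\lambda+s/\lambda'$. Now apply (c). ∎

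## IV. Main Results

Fix the sizes $n_1,n_2\ge1$ of the datasets to be unlearned and retained, and let
$$n_0\triangleq n_1+n_2,\qquad q\triangleq\frac{n_0}{n_2}>1,\qquad \rho\triangleq\frac{n_1}{n_0}=1-\frac1q.$$
If these datasets have empirical measures $\nu$ and $\mu$, respectively, the full dataset has empirical measure $\nu\oplus\mu\triangleq\rho\nu+\mu/q$.

The method of [3] transforms $P_{\lambda_0,\nu\oplus\mu}$ into $P_{q\lambda_0,\mu}$. It applies to all sizes $mn_1$ and $mn_2$, since only their proportions matter. The same is asked here of an operation on models. The case of $N$ independent models is included.

**Definition 4 (Realizable pair).** A pair $(\lambda_0,\lambda_2)$ of positive reals is *$N$-realizable* if, for every $m\ge1$ and every $\nu\in\mathcal T_{mn_1}$, there is a Markov kernel $K$ from $\mathcal M^N$ to $\mathcal M$ such that
$$P_{\lambda_0,\nu\oplus\mu}^{\otimes N}\,K=P_{\lambda_2,\mu}\qquad\text{for all }\mu\in\mathcal T_{mn_2}.$$
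*Realizable* means $1$-realizable. The infimum of all $\lambda_2$ for which $(\lambda_0,\lambda_2)$ is realizable is denoted by $\lambda_2^\star(\lambda_0)\in[0,\infty]$.

The kernel may depend on everything except the retained data. The factor $\lambda_2$ may not depend on the content of the deleted data, since the law of the output would then depend on that content too.

**Theorem 1.**

(a) Every realizable pair satisfies $\lambda_2>q\lambda_0$. Moreover, $\liminf_{\lambda_0\to0}\lambda_2^\star(\lambda_0)/\lambda_0\ge q^2$.

(b) Let $r>0$. The pair $(\lambda,r\lambda)$ is $N$-realizable for all sufficiently small $\lambda$ if and only if the algorithm is Gaussian and $Nr\ge q^2$. In that case, it is $N$-realizable for all $\lambda>0$.

(c) If the loss is identifiable, then
$$\lim_{\lambda_0\to0}\frac{\lambda_2^\star(\lambda_0)}{\lambda_0}=\begin{cases}(n_0/n_2)^2&\text{if the algorithm is Gaussian,}\\+\infty&\text{otherwise.}\end{cases}$$

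*Proof.* See Section IV-B. ∎

Thus, unlearning a measure preserves $n\lambda$, whereas the best proportional rule for a model preserves $n^2\lambda$. Taking $r=q$ in (b) settles when the method of [3] can be carried out on samples.

**Corollary 1.** The pair $(\lambda_0,q\lambda_0)$ is never realizable from one model. It is $N$-realizable for all $\lambda_0$ if and only if the algorithm is Gaussian and $N\ge n_0/n_2$.

As an illustration, let $\ell(x,y,\theta)=\frac12\|\theta-y\|^2$ and $Q=\mathcal N(0,\sigma^2I)$. Put $s_i=\sigma^2/(\sigma^2+\lambda_i)$ for $i\in\{0,2\}$, and let $\bar y_1$ be the mean of the deleted labels. The update
$$\Theta'=s_2\Big(\frac{q}{s_0}\Theta-(q-1)\bar y_1\Big)+\xi,\qquad \xi\sim\mathcal N\Big(0,\Big(\lambda_2s_2-\frac{q^2\lambda_0s_2^2}{s_0}\Big)I\Big),$$
with independent $\xi$, is exact. It is well defined when $\lambda_2(\sigma^2+\lambda_2)\ge q^2\lambda_0(\sigma^2+\lambda_0)$, and (7) below shows that no other pair is realizable. Here $\lambda_2^\star(\lambda_0)/\lambda_0\to q$ as $\lambda_0\to\infty$. Both constants in (a) are therefore sharp.

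### A. A Convolution Criterion

Put $\alpha\triangleq q\lambda_0/\lambda_2$, and define the smallest worst-case error at scale $m$ by
$$\varepsilon_m\triangleq\sup_{\nu\in\mathcal T_{mn_1}}\ \inf_K\ \sup_{\mu\in\mathcal T_{mn_2}}\big\|P^{\otimes N}_{\lambda_0,\nu\oplus\mu}K-P_{\lambda_2,\mu}\big\|_{\rm TV}.$$

**Lemma 3.** The following are equivalent.

(i) The pair $(\lambda_0,\lambda_2)$ is $N$-realizable.

(ii) $\liminf_{m\to\infty}\varepsilon_m=0$.

(iii) For all $\nu,\mu\in\mathcal T$ and every finite vector $\mathbf V$ of contrasts, there is a random vector $\mathbf W$ such that
$$\sum_{i=1}^N\mathbf V(\Theta_i)\overset{d}{=}\alpha\mathbf V(\Theta')+\mathbf W.\tag{2}$$
Here the $\Theta_i$ are independent with law $P_{\lambda_0,\nu\oplus\mu}$, and $\Theta'\sim P_{\lambda_2,\mu}$ is independent of $\mathbf W$.

*Proof.* Clearly (i) implies (ii).

*(ii) implies (iii).* Let $F=\{z^0,\dots,z^k\}$ contain all data points involved in $\nu$, $\mu$, and $\mathbf V$. By linearity, it suffices to treat $\mathbf V=(\ell(z^j,\cdot)-\ell(z^0,\cdot))_{j=1}^k$. For $t$ in the simplex $\{t\in[0,1]^k:\sum_j t_j\le1\}$, let $\mu^t$ give mass $t_j$ to $z^j$ and the remaining mass to $z^0$. Write
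$$P_t=P^{\otimes N}_{\lambda_0,\nu\oplus\mu^t},\qquad P'_t=P_{\lambda_2,\mu^t},\qquad X=\frac{\sum_i\mathbf V(\Theta_i)}{q\lambda_0},\qquad Y=\frac{\mathbf V(\Theta')}{\lambda_2}.$$
Then $\mathrm dP_t/\mathrm dP_0=e^{-t\cdot X}/a(t)$ and $\mathrm dP'_t/\mathrm dP'_0=e^{-t\cdot Y}/b(t)$, with finite positive constants $a(t)$ and $b(t)$.

Along a subsequence on which $\varepsilon_m\to0$, choose $\nu_m\in\mathcal T_{mn_1}$ supported on $F$ and converging to $\nu$. Choose kernels $K_m$ whose worst-case error for $\nu_m$ tends to zero. By dominated convergence, Gibbs measures depend continuously in total variation on probability measures on $F$. Approximating $\mu^t$ by empirical measures thus gives $\|P_tK_m-P'_t\|_{\rm TV}\to0$ for every $t$.

Let $\pi_m$ be the law of $(X,Y)$ when $(\Theta_i)\sim P_0$ and $\Theta'$ is the output of $K_m$. Both marginals converge, so a subsequence converges weakly to some $\pi$. The law of $X$ does not depend on $m$, so $e^{-t\cdot X}$ is uniformly integrable. Hence, for bounded continuous $g$,
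$$\mathbb E_\pi\big[e^{-t\cdot X}g(Y)\big]=\frac{a(t)}{b(t)}\,\mathbb E_\pi\big[e^{-t\cdot Y}g(Y)\big].$$
This is an equality of finite measures, and it extends to all nonnegative Borel $g$. Taking $g(y)=\mathbf 1_B(y)e^{t\cdot y}$ gives
$$\mathbb E_\pi\big[e^{-t\cdot(X-Y)}\mid Y\in B\big]=a(t)/b(t)$$
for every $B$ of positive probability. A Laplace transform that is finite on a set with nonempty interior determines the law. Therefore $X-Y$ is independent of $Y$ under $\pi$.

Finally, take $t$ with $\mu^t=\mu$, and reweight $\pi$ by $e^{-t\cdot X}=e^{-t\cdot Y}e^{-t\cdot(X-Y)}$. Independence is preserved, and the marginals become those under $P_t$ and $P'_t$. Multiplication by $q\lambda_0$ gives (2).

*(iii) implies (i).* Fix $\nu$ and any $\mu^\circ\in\mathcal T$. Convergence in $Q$-probability defines a separable metric topology, so there is a dense sequence of contrasts $\mathbf V=(V_1,V_2,\dots)$. Apply (iii), with $\mu^\circ$, to its first $k$ terms. Each coordinate of the resulting $\mathbf W$ is a difference of two variables whose laws do not depend on $k$, and is therefore tight. A diagonal limit gives (2) in $\mathbb R^{\mathbb N}$.

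Draw $\Theta'$ and $\mathbf W$ independently. Then draw $(\Theta_i)$ from the regular conditional law of $P^{\otimes N}_{\lambda_0,\nu\oplus\mu^\circ}$ given that $\sum_i\mathbf V(\Theta_i)$ takes the value $\alpha\mathbf V(\Theta')+\mathbf W$. By (2), $(\Theta_i)$ has law $P^{\otimes N}_{\lambda_0,\nu\oplus\mu^\circ}$. The variable
$$W_V\triangleq\sum_iV(\Theta_i)-\alpha V(\Theta')$$
is independent of $\Theta'$ for each $V=V_j$. By density, this holds for every contrast $V$.

Let $K$ be the conditional law of $\Theta'$ given $(\Theta_i)$. Given $\mu$, put $V=\mathsf L_\mu-\mathsf L_{\mu^\circ}$. Replacing $\mu^\circ$ by $\mu$ in the input law reweights the joint law by a multiple of
$$\exp\Big(-\frac{\sum_iV(\Theta_i)}{q\lambda_0}\Big)=\exp\Big(-\frac{V(\Theta')}{\lambda_2}\Big)\exp\Big(-\frac{W_V}{q\lambda_0}\Big).$$
By independence, the output law is reweighted by a multiple of $e^{-V/\lambda_2}$. It thus equals $P_{\lambda_2,\mu}$. ∎

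By (ii), a pair that is not realizable has an error bounded away from zero for all large $m$.

On a segment, apply (2) with $\nu=\mu_u$ and $\mu=\mu_0$, and take Laplace transforms at $x/(q\lambda_0)$. Every $N$-realizable pair then satisfies
$$Z_{\lambda_0}(\rho u+x/q)^N=Z_{\lambda_2}(x)\,R_u(x),\qquad u\in[-1,1],\ x\in\mathbb R.\tag{3}$$
Here $R_u$ is the Laplace transform of a nonzero finite positive measure, and the equality holds in $(0,\infty]$.

**Lemma 4.** Let $(\lambda_0,\lambda_2)$ be $N$-realizable. Suppose that a segment satisfies $\Phi(x)\le C(1+|x|)^p$ on $\mathbb R$ for some finite $C$ and $p$. Then its direction $V$ is Gaussian under $P_{\lambda_2,\mu_0}$.

*Proof.* For complex $\zeta$, Lemma 1 gives $|Z_\lambda(\zeta)|\le Z_\lambda(\operatorname{Re}\zeta)\le e^{\Phi(\operatorname{Re}\zeta)/\lambda}$. So every $Z_\lambda$ is entire and of finite order. By (3), each $R_u$ is finite on $\mathbb R$, hence entire, and (3) extends to $\mathbb C$.

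If $Z_{\lambda_2}(\zeta)=0$, then $Z_{\lambda_0}$ vanishes at $\rho u+\zeta/q$ for all $u\in[-1,1]$. It then vanishes identically, which is impossible. By Hadamard's factorization theorem, the zero-free function $Z_{\lambda_2}$ is the exponential of a polynomial.

Marcinkiewicz's theorem [13] states that a characteristic function equal to the exponential of a polynomial belongs to a Gaussian law, possibly degenerate. It applies to $t\mapsto Z_{\lambda_2}(-\mathrm i\lambda_2t)/Z_{\lambda_2}(0)$, the characteristic function of $V$. ∎

### B. Proof of Theorem 1

The central step is the following rigidity result.

**Theorem 2.** Suppose that there are $N$-realizable pairs $(\lambda_{0,j},\lambda_{2,j})$ with $\lambda_{0,j}\to0$ and $\lambda_{2,j}\le r\lambda_{0,j}$, for some finite $r$. Then the second entry of every $N$-realizable pair is Gaussian, and $Nr\ge q^2$.

*Proof.* Fix a segment, and define the $[0,\infty]$-valued functions
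$$\Delta_\lambda(x)=\Phi_\lambda(x)+\Phi_\lambda(-x)-2\Phi_\lambda(0),\qquad \Delta(x)=\Phi(x)+\Phi(-x)-2\Phi(0).$$
The Cauchy–Schwarz inequality gives $R_0(x)R_0(-x)\ge R_0(0)^2$. Therefore (3), with $u=0$, implies
$$\Delta_{\lambda_{2,j}}(x)\le N\frac{\lambda_{2,j}}{\lambda_{0,j}}\,\Delta_{\lambda_{0,j}}(x/q).$$
Both factors tend to zero, so Lemma 1 yields
$$\Delta(x)\le Nr\,\Delta(x/q)\qquad\text{for all }x\in\mathbb R.\tag{4}$$

Since $\Delta(1)<\infty$, iteration gives $\Delta(q^k)\le(Nr)^k\Delta(1)$ for all $k\ge0$. The function $\Delta$ is even and convex, hence nondecreasing in $|x|$. It is thus finite everywhere and has polynomial growth. A subgradient of $\Phi$ at zero gives $\Phi(-x)\ge\Phi(0)-C|x|$. Consequently,
$$\Phi(x)\le\Delta(x)+\Phi(0)+C|x|.$$
Lemma 4 therefore applies to every segment and every $N$-realizable pair. The first claim follows from Lemma 2(a).

Now take a segment with nonconstant $V$. By (1), $\Delta_{\lambda_{2,j}}(x)=\kappa_{\lambda_{2,j}}(V)x^2$. These coefficients converge to $\Delta(1)$. By Lemma 2(b), they are eventually at least $\kappa_{\lambda_{2,1}}(V)>0$. So $\Delta(x)=\Delta(1)x^2$ with $0<\Delta(1)<\infty$, and (4) gives $Nr\ge q^2$. ∎

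*Proof of Theorem 1(a).* The bound on the lower limit follows from Theorem 2.

For the strict inequality, suppose that a realizable pair has $\lambda_2\le q\lambda_0$, that is, $\alpha\ge1$. Take a segment with nonconstant $V$. For $u\in[-1,1]$,
$$A+(\rho u+x/q)V=\rho(A+uV)+(A+xV)/q\ge(A+xV)/q.$$
This inequality and Lemma 1 give, respectively,
$$Z_{\lambda_0}(\rho u+x/q)\le Z_{q\lambda_0}(x),\qquad Z_{q\lambda_0}(x)^\alpha\le Z_{\lambda_2}(x).\tag{5}$$

If $Z_{\lambda_0}(y)$ is finite, so is $Z_{\lambda_2}(qy)$ by (3). By (5), $Z_{\lambda_0}$ is then finite on $[y-\rho,y+\rho]$. Starting from $y=0$, all functions in (3) and (5) are finite on $\mathbb R$. Combining (3) and (5),
$$\log R_u(x)\le(1-\alpha)\log Z_{q\lambda_0}(x).\tag{6}$$

The right side of (6) is concave, so it lies below an affine function $h$ that does not depend on $u$. Then $\log R_u-h$ is convex and bounded above on $\mathbb R$, hence constant. It follows that $R_1/R_0$ is constant. By (3), $Z_{\lambda_0}(y+\rho)/Z_{\lambda_0}(y)$ does not depend on $y$. But $\log Z_{\lambda_0}$ is strictly convex because $V$ is nonconstant, a contradiction. ∎

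*Proof of Theorem 1(b).* For necessity, Theorem 2 gives $Nr\ge q^2$ and shows that all small factors are Gaussian. Lemma 2(c) extends this to all factors.

Conversely, let the algorithm be Gaussian. Then (2) can be satisfied exactly when the covariance of its left side dominates that of $\alpha\mathbf V(\Theta')$. Hence, a pair is $N$-realizable if and only if
$$N\lambda_2\,\kappa_{\lambda_0}(V)\ge q^2\lambda_0\,\kappa_{\lambda_2}(V)\qquad\text{for every contrast }V.\tag{7}$$
Let $\lambda_2=r\lambda_0$ with $Nr\ge q^2$. If $r\ge1$, then (7) holds for every $\lambda_0$ by Lemma 2(b). This proves (b) for $r\ge1$, and for every $r$ when $N=1$. ∎

**Scope of (b).** For $N>1$, the sufficiency assertion in (b) is made only for $r\ge1$. When $N>1$ and $r<1$, the stated conditions remain necessary, and the exact condition is (7).

*Proof of Theorem 1(c).* If the algorithm is Gaussian, (a) and (b) show that the limit is $q^2$. If the lower limit is finite, Theorem 2 provides Gaussian factors tending to zero. The algorithm is then Gaussian by Lemma 2(d). So the limit is infinite for every other algorithm. ∎

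### C. Losses for Which No Regularization Suffices

Call the loss *tame* if $\mathcal M$ and all functions $\ell(z,\cdot)$ are definable in one o-minimal structure on the real field. This includes losses given by finite formulas in arithmetic operations, maxima, exponentials, and logarithms [14], and thus the usual neural networks. Only one property is used [15, Chs. 4 and 7]: the closure of the image of $\mathcal M\subseteq\mathbb R^d$ under a definable map is a finite union of embedded $C^1$ submanifolds of dimension at most $d$.

**Theorem 3.**

(a) If some nonconstant contrast is bounded, no pair is $N$-realizable, for any $N$.

(b) If the loss is tame and some pair is realizable, the contrasts span at most $d$ dimensions modulo $Q$-almost sure constants.

*Proof.* (a) A segment with bounded direction $V$ has $\Phi(x)\le C|x|$. By Lemma 4, $V$ would be Gaussian. A bounded Gaussian variable is constant.

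(b) Suppose that $\mathbf V=(V_1,\dots,V_{d+1})$ consists of contrasts that are linearly independent modulo constants. Let $S\subseteq\mathbb R^{d+1}$ be the support of its law, which is the same under all Gibbs measures. Put
$$T=\{w\in\mathbb R^{d+1}:\alpha S+w\subseteq S\}.$$
Fix $\mu$. For every $\nu$, the vector $\mathbf W$ in (2) is supported on $T$.

First, $T$ lies in no hyperplane $\{w:v\cdot w=c\}$. Otherwise, (2) would show that the law of the nonconstant contrast $V=v\cdot\mathbf V$ under $P_{\lambda_0,\nu\oplus\mu}$ does not depend on $\nu$. Let $\nu$ be each of the two endpoints of a segment whose direction is a nonzero multiple of $V$. The two resulting laws differ by a nontrivial exponential tilt, so they cannot coincide.

Hence, $T$ contains affinely independent points $w_0,\dots,w_{d+1}$. By Theorem 1(a), $\alpha<1$. Consider the compact self-similar set
$$E=\Big\{\sum_{j\ge0}\alpha^jw_{i_j}:\ i_j\in\{0,\dots,d+1\}\Big\}.$$
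For $s\in S$, every point $\sum_{j<J}\alpha^jw_{i_j}+\alpha^Js$ belongs to $S$. Since $S$ is closed, $E\subseteq S$.

By tameness, $E$ is covered by countably many compact sets, each contained in an embedded $C^1$ submanifold of dimension at most $d$. By Baire's theorem, one such submanifold contains a neighborhood in $E$ of some point $e\in E$.

Replace the $J$-th digit in an expansion of $e$ first by $i$ and then by $0$. The two resulting points tend to $e$ as $J\to\infty$, and they differ by $\alpha^J(w_i-w_0)$. So each $w_i-w_0$ is tangent to the submanifold at $e$. These vectors span $\mathbb R^{d+1}$, a contradiction. ∎

Part (a) covers all bounded losses and all finite model sets. Part (b) is reminiscent of the Pitman–Koopman–Darmois theorem, since it forces the loss to have the form of an exponential family with at most $d$ parameters.

In particular, (b) excludes linear least squares and logistic regression with unrestricted patterns and labels, whenever $Q$ has a density on $\mathbb R^d$. In both cases, the contrasts include all linear functions and a nonaffine function. Least squares with a Gaussian $Q$ is thus excluded even though its Gibbs measures are Gaussian.

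For tame identifiable losses, the Gaussian case of Theorem 1 can be made explicit.

**Corollary 2.** Let the loss be tame and identifiable. Then $\liminf_{\lambda_0\to0}\lambda_2^\star(\lambda_0)/\lambda_0<\infty$ if and only if there are maps $\eta:\mathcal M\to\mathbb R^k$, $\phi:\mathcal Z\to\mathbb R^k$, and $c:\mathcal Z\to[0,\infty)$, with $k\le d$, such that $\eta$ is Gaussian under $Q$ and, for each $z$,
$$\ell(z,\theta)=\tfrac12\|\eta(\theta)-\phi(z)\|^2+c(z)\qquad Q\text{-almost surely}.$$

*Proof.* For such a loss, the contrasts are affine in $\eta$, and $\eta$ is Gaussian under every Gibbs measure. So Theorem 1(c) gives a finite limit.

Conversely, suppose that the lower limit is finite. The algorithm is Gaussian by Theorem 1(c). By Theorem 3(b), the contrasts have a basis $\eta=(V_1,\dots,V_k)$ modulo constants, with $k\le d$. This vector is a nondegenerate Gaussian under every Gibbs measure.

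The density of $P_{1/2,\delta_z}$ with respect to $P_{1,\delta_z}$ is proportional to $e^{-\ell(z,\cdot)}$. By identifiability, it is a function of $\eta$, and hence a ratio of two Gaussian densities. Thus $\ell(z,\cdot)=g_z(\eta)$, where $g_z$ is a nonnegative polynomial of degree at most two on $\mathbb R^k$.

The differences of the $g_z$ are affine, so they share a Hessian $H\succeq0$. If $Hv=0$, each $g_z$ is affine and nonnegative along lines parallel to $v$, hence constant along them. The same then holds for every contrast, including the coordinates of $\eta$. This forces $v=0$. A linear change of $\eta$ therefore makes $H=I$. Finally, the density of $\eta$ under $Q$ is the exponential of a quadratic polynomial, so it is Gaussian. ∎

### D. An Additive Law for Dirichlet Reference Measures

The infinite limit in Theorem 1(c) does not imply that unlearning is impossible. Let $\mathcal Z$ be finite with at least two points, and let $\mathcal M$ be the set of strictly positive probability vectors on $\mathcal Z$. Let $\ell(z,\theta)=-\log\theta_z$, and let $Q$ be the Dirichlet measure with parameters $a_z>0$. Put $a\triangleq\min_za_z$.

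**Theorem 4.** For every $N\ge1$, the pair $(\lambda_0,\lambda_2)$ is $N$-realizable if and only if
$$n_2\lambda_2\ \ge\ n_0\lambda_0+\frac{n_1}{a}.\tag{8}$$

*Proof.* Condition (8) is equivalent to $a(\lambda_2-q\lambda_0)\ge q-1$.

*Necessity.* Take the segment with $\mu_+=\delta_z$, where $a_z=a$, and $\mu_-=\delta_{z'}$, where $z'\ne z$. For $x\le1$, the Dirichlet integral $Z_\lambda(x)$ is finite exactly when $x>-1-2a\lambda$. Set $x=-1-2a\lambda_2$ and $u=1$ in (3). The right side is infinite, so
$$\rho+\frac{-1-2a\lambda_2}{q}\le-1-2a\lambda_0.$$
This rearranges to (8).

*Sufficiency.* It suffices to treat $N=1$. The measures $P_{\lambda_0,\nu\oplus\mu}$ and $P_{\lambda_2,\mu}$ are Dirichlet, with respective parameters
$$b_z=a_z+\frac{\rho\nu(z)+\mu(z)/q}{\lambda_0},\qquad c_z=a_z+\frac{\mu(z)}{\lambda_2}.$$
By (8), $\alpha<1$ and
$$\lambda_2(c_z-\alpha b_z)=a_z(\lambda_2-q\lambda_0)-(q-1)\nu(z)\ge0.$$

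Let $G_b$ denote a gamma variable with shape $b$ and unit scale, and let $\psi$ be the digamma function. Integrating the formula $\psi'(b)=\int_0^\infty xe^{-bx}(1-e^{-x})^{-1}\,\mathrm dx$ twice gives, for $t>-b$,
$$\log\mathbb E\,G_b^t=t\psi(b)+\int_0^\infty(e^{-tx}-1+tx)\frac{e^{-bx}}{x(1-e^{-x})}\,\mathrm dx.$$
This representation also underlies the known self-decomposability of $\log G_b$ [16]. It shows that $-\log G_{b_z}$ and $-\alpha\log G_{c_z}$ are infinitely divisible without Gaussian part, with respective Lévy densities
$$\frac{e^{-b_zx}}{x(1-e^{-x})}\qquad\text{and}\qquad\frac{e^{-c_zx/\alpha}}{x(1-e^{-x/\alpha})},\qquad x>0.$$
The first dominates the second, because $b_z\le c_z/\alpha$ and $\alpha<1$. Their difference is therefore a Lévy density. Hence,
$$-\log G_{b_z}\overset d=-\alpha\log G_{c_z}+W_z$$
for some $W_z$ independent of $G_{c_z}$.

Take these variables independent across $z$. A Dirichlet vector is a normalized vector of independent gamma variables, and the normalization cancels in every contrast. So (2) holds, and Lemma 3 completes the proof. ∎

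The quantity $a\,n\lambda$ is the smallest pseudo-count of the reference measure, measured in data points. Condition (8) says that it must grow by at least the number of deleted points. Keeping more sampled models does not reduce this cost.

## V. Conclusions and Final Remarks

Exact unlearning of a sampled Gibbs model always requires more regularization than exact unlearning of the Gibbs measure. A rule that multiplies the regularization factor by a constant exists only for Gaussian algorithms, and the best constant is then $(n_0/n_2)^2$. Outside this class, the cost can be additive, as for Dirichlet reference measures, or infinite, as for bounded losses, least squares, and logistic regression.

These statements concern worst-case datasets and reference measures that are probability measures. The impossibility results hold for sufficiently large datasets, with the deleted fraction and the regularization factors held fixed. They do not quantify the error when $\lambda_0$ vanishes as the dataset grows. Determining that error, and finding the realizable pairs of other exponential families, are left open.

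## References

[1] Y. Cao and J. Yang, "Towards making systems forget with machine unlearning," *IEEE Symposium on Security and Privacy*, 2015.

[2] A. Ginart, M. Guan, G. Valiant, and J. Zou, "Making AI forget you: Data deletion in machine learning," *NeurIPS*, 2019.

[3] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "Machine unlearning for Gibbs supervised learning algorithms," arXiv:2609.29409, 2026.

[4] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "A unified framework for training-dataset aggregation and exact machine unlearning via Gibbs probability measures," arXiv:2611.05544, 2026.

[5] H. Montcho, H. Rue, and M. Filippone, "Coherent information deletion: Bayesian, generalized Bayesian and possibilistic unlearning," arXiv:2602.09061, 2026.

[6] S. Fu, F. He, and D. Tao, "Knowledge removal in sampling-based Bayesian inference," arXiv:2203.12964, 2022.

[7] L. Radić, V. Singhal, and A. Sanyal, "Why forget-only unlearning needs memorization," arXiv:2610.10519, 2026.

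[8] J. L. Block, M. Mohri, A. Mokhtari, and S. Shakkottai, "Temper-then-tilt: Principled unlearning for generative models through tempering and classifier guidance," arXiv:2602.10217, 2026.

[9] D. Blackwell, "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, vol. 24, 1953.

[10] W. Ehm and D. W. Müller, "Factorizing the information contained in an experiment, conditionally on the observed value of a statistic," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 65, pp. 121–134, 1983.

[11] A. Janssen, "A convolution theorem for the comparison of exponential families," *Statistics & Decisions*, 1988.

[12] A. Dharamshi, A. Neufeld, K. Motwani, L. L. Gao, D. Witten, and J. Bien, "Generalized data thinning using sufficient statistics," arXiv:2303.12931, 2023.

[13] J. Marcinkiewicz, "Sur une propriété de la loi de Gauss," *Mathematische Zeitschrift*, vol. 44, 1939.

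[14] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, 1996.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[16] D. N. Shanbhag and M. Sreehari, "On certain self-decomposable distributions," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 38, 1977.
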